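\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Teff}{T_{\mathrm{eff}}}

\title{On the Sample Complexity of Offline Reinforcement Learning\\ from a Single Path without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning (offline RL) evaluates or optimizes a policy using a record of past behavior. The record is often one long path, and guarantees under concentrability have required this path to mix or to split into independent episodes. We show that neither is needed. Our learner observes one stationary path generated by an unknown Markov policy and is judged at the state where the path ends. For a class of $M$ transition models, $d=\log M$, effective horizon $H$, and single-policy concentrability $C$, we prove that the minimax sample complexity of both off-policy evaluation and off-policy optimization is
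\[
\tilde\Theta\left(\frac{CH^3d}{\eps^2}+\frac{CH^3d^2}{\eps}\right),
\]
up to factors logarithmic in $C$, $H$, $d$, and $1/\eps$. The bound involves neither the mixing time nor the number of states, and the chain need not be ergodic. The first term is the rate for independent samples. The second term, which is necessarily quadratic in $d$, is the entire cost of dependence. Maximum likelihood can fail in this setting. We show that it succeeds when policies are judged at a fixed initial state, where we also obtain the optimal tabular rate with no mixing term. Finally, we remove the mixing assumption from value-based offline RL under Bellman completeness.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a learner receives data that a \emph{behavior policy} produced in an unknown environment and must evaluate, or compete with, a different \emph{target policy}. Its theory rests on \emph{concentrability}: the target policy should use each state-action pair at most $C$ times as often as the behavior policy does \citep{chen2019,rashidinejad2021}. This condition concerns a distribution. To use it, one has to argue that the data represent that distribution.

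The argument is easy for independent transitions, but transitions are recorded along paths. There are two standard remedies. The first assumes that the behavior chain mixes, so that distant parts of a path are almost independent \citep{antos2008,yan2022}. The resulting bounds grow with the mixing time. The second, taken by \citet{karabag2023}, permits dependence within a path but assumes many independent paths. Neither applies to a system that is never reset and may stay in one regime for longer than it has been observed.

We determine the sample complexity of offline RL when both assumptions are dropped. The data are a single path, and the target policy takes over from the state at which the path ends. The path may have seen a negligible part of the stationary distribution, and it may never have visited a state twice.

It is known that the \emph{next} state of a stationary Markov chain can be predicted without mixing \citep{han2021}. Offline RL asks for more. The model must be accurate along a long sequence of actions that the behavior policy may follow with exponentially small probability. Concentrability says that the behavior policy visits the resulting states in the long run. It does not say that the observed path has been anywhere near them.

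Our approach is to study what the learner believes, on average, at the times when the path is at a given state. A learner with $M$ candidate models needs to change its mind only about $\log M$ times. Hence its average beliefs at the two ends of a typical behavior transition are nearly equal. This is a statement about single transitions, so concentrability transfers it to the target policy. It follows that the beliefs held at the current state are nearly those that the learner would hold at the states the target policy is about to visit, and those beliefs predict well there.

The paper makes the following contributions.
\begin{enumerate}
\item We bound the error of off-policy evaluation and optimization from one path, for any finite model class and under single-policy concentrability, with no mixing or ergodicity assumption (Theorems \ref{thm:eval} and \ref{thm:opt}).
\item We prove a lower bound that matches the leading term up to a constant and the second term up to logarithmic factors (Theorem \ref{thm:lower}). In particular, dependence forces a burn-in that is quadratic in $\log M$.
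\item We give mixing-free guarantees for vanilla model-based learning at a fixed initial state, including the tabular case (Theorem \ref{thm:fixed}), and for value function classes (Theorem \ref{thm:value}).
\end{enumerate}
Our results concern sample complexity, and we do not claim computational efficiency.

Section \ref{sec:prelim} fixes notation and Section \ref{sec:problem} states the problem. Section \ref{sec:main} contains the main results. Sections \ref{sec:fixed} and \ref{sec:value} treat fixed initial states and value function classes. Section \ref{sec:related} discusses earlier work, and the appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

We consider a Markov decision process (MDP) with finite sets of states $\cS$ and actions $\cA$, transition probabilities $P(s,a,q)$, known rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in[1/2,1)$. The available actions may depend on the state. Let $H=1/(1-\gamma)$, and write $PU(s,a)=\sum_qP(s,a,q)U(q)$. Policies are stationary and may be randomized, with $\pi(s,a)$ the probability of action $a$ at state $s$. The value function and the occupancy measure from an initial distribution $\rho$ are
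\[
V^\pi(s)=\E^\pi_s\sum_{h\ge0}\gamma^hr(s_h,a_h)\in[0,H],\qquad
x^\pi_\rho(s,a)=\sum_{h\ge0}\gamma^h\Pr{}^\pi_\rho(s_h=s,\,a_h=a).
\]
The optimal value functions are $V^*$ and $Q^*$.

The behavior policy $\pi^b$ induces a Markov chain on $\cS$ with kernel $P^b$. Let $\mu$ be any invariant distribution of this chain. We write $\mu(s,a)=\mu(s)\pi^b(s,a)$, and $\mu(f)$ for the mean of a function $f$ under $\mu$. The \emph{concentrability} of $\pi$ is
\[
C(\pi,\rho)=\max_{s,a}\frac{x^\pi_\rho(s,a)}{H\mu(s,a)},\qquad C(\pi)=C(\pi,\mu),
\]
where $0/0=0$. The \emph{energy} of a function $g:\cS\to[0,\infty)$ is
\[
\cE(g)=\sum_{s,a,q}\mu(s,a)P(s,a,q)\left(\sqrt{g(s)}-\sqrt{g(q)}\right)^2 .
\]
The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. Square roots and products of vectors are taken entrywise.

\section{Offline Reinforcement Learning Problem}\label{sec:problem}

The learner is given $M\ge2$ transition models $P_1,\dots,P_M$, one of which equals $P$. We put $d=\log M$, write $V^\pi_m$ for values in model $m$, and let
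\[
D_m(s,a)=\sum_q\left(\sqrt{P(s,a,q)}-\sqrt{P_m(s,a,q)}\right)^2\in[0,2].
\]
The data are one path $S_0,A_0,\dots,A_{T-1},S_T$ generated by $\pi^b$, with $S_0\sim\mu$ and $T\ge2$. The history up to $S_t$ is denoted by $\cH_t$. The learner knows neither $\pi^b$ nor $\mu$.

In \emph{off-policy evaluation}, the learner is given $\pi$ and outputs a number $\hat V$. Its error is $\E|\hat V-V^\pi(S_T)|$. In \emph{off-policy optimization}, it outputs a policy $\hat\pi$. Its error relative to a policy $\pi$ is $\E[V^\pi(S_T)-V^{\hat\pi}(S_T)]$.

Since $S_T\sim\mu$, these are the usual objectives for the initial distribution $\mu$, except that the initial state is the one in which the system has actually been left. No guarantee is possible at an independent draw from $\mu$, because that draw may lie in a closed class that the path never enters.

\subsection{Model-Based Learning from a Random Window}

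Our estimator has no tuning parameters. It draws $t$ uniformly from $\{0,\dots,T-1\}$, keeps only the last $t$ transitions, and draws a model $\hat m$ with
\begin{equation}\label{eq:estimator}
\Pr(\hat m=m\mid t,\cH_T)\ \propto\ \prod_{j=T-t}^{T-1}\sqrt{P_m(S_j,A_j,S_{j+1})}.
\end{equation}
Values are then computed in the model $\hat m$.

\subsection{Failure of Vanilla Model-Based Learning}\label{sec:failure}

The vanilla method uses the model of maximum likelihood. It can fail even with a single action, so that $C=1$, and with $M=T+2$.

Take states $(i,c)$ with a position $i\in\mathbb Z_{T+1}$ and a coin $c\in\{0,1\}$, all with reward $1$, and add an absorbing state with reward $0$. The true model moves from position $i$ to position $i+1$ and tosses a fair coin, and $\mu$ is uniform on the states $(i,c)$. For each $i$ there is a false model that differs in two places: it moves from position $i-1$ to $(i,1)$ with certainty, and from position $i$ to the absorbing state.

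If $S_T=(i,c)$, the path has left every position other than $i$, which rules out all the other false models. With probability $1/2$ we have $c=1$. The false model $i$ then has twice the likelihood of the truth, and it predicts the value $1$ instead of $H$.

\section{Theoretical Guarantees for Off-Policy Evaluation and Optimization without Mixing}\label{sec:main}

For $C\ge1$, define
\[
\Delta=\sqrt{\frac{CH^3d}{T}}+\frac{CH^3d\,(d+\log T)}{T}.
\]

\begin{theorem}\label{thm:eval}
Let $\hat m$ be drawn as in \eqref{eq:estimator}. For every policy $\pi$ with $C(\pi)\le C$,
\[
\E\left|V^\pi_{\hat m}(S_T)-V^\pi(S_T)\right|\lesssim\Delta .
\]
The same bound holds with $\pi_{\hat m}$ in place of $\pi$, for any policies $\pi_1,\dots,\pi_M$ with $C(\pi_m)\le C$.
\end{theorem}

Appendix \ref{app:upper} contains the proof.

\paragraph{Proof sketch for Theorem \ref{thm:eval}}
The usual simulation lemma requires $\mu(D_m)$ to be small, which one path cannot guarantee. Our first lemma requires accuracy only where a weight $g$ is large, and charges for the energy of $g$.

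\begin{lemma}\label{lem:sim}
Let $C(\pi,\rho)\le C$. Let $Q:\cS\times\cA\to[0,H]$, and put $U(s)=\sum_a\pi(s,a)Q(s,a)$, $e=r+\gamma PU-Q$, and $\sigma^2=P(U^2)-(PU)^2$. Suppose that $\ell\ge0$ satisfies $|e|\le\sigma\sqrt\ell+H\ell$ at all pairs with $\pi(s,a)>0$. Then every $g:\cS\to[0,\infty)$ satisfies
\[
\sum_s\rho(s)g(s)\,|V^\pi(s)-U(s)|\le22\sqrt{CH^3\rho(g)\,\mu(g\ell)}+4CH^3\cE(g).
\]
In particular, this holds for $U=V^\pi_m$ and $\ell=4D_m$.
\end{lemma}

We next construct a suitable $g$ for every model. A \emph{weight sequence} is a sequence $w_0,\dots,w_T$ of probability vectors on at most $M$ indices, where $w_t$ is a function of $\cH_t$. Its \emph{lazy copy} is defined by $y_0=w_0$ and
\[
y_{t+1}(m)=\begin{cases}y_t(m)&\text{if }y_t(m)/2\le w_{t+1}(m)\le2y_t(m),\\ w_{t+1}(m)&\text{otherwise.}\end{cases}
\]
Thus $w_t/2\le y_t\le2w_t$. The \emph{variation} of the sequence is $R=\E\sum_{t<T}\|y_{t+1}-y_t\|_1$. The lazy copy appears only in the analysis. The next lemma turns slow change in time into slow change across states. It takes the place of a mixing assumption.

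\begin{lemma}\label{lem:energy}
For every weight sequence there are functions $g_m\ge0$ on $\cS$ such that
\[
\sum_mg_m\le3,\qquad\sum_m\cE(g_m)\le\frac{(R+9)\log(MT)}{T},
\]
and such that every $f:\cS\times\cA\to[0,\infty)$ satisfies
\[
\frac12\langle f\rangle_m\le\mu(g_mf)\le2\langle f\rangle_m+\frac{\mu(f)}{MT},
\qquad\text{where }\ \langle f\rangle_m=\frac1T\sum_{t<T}\E[w_t(m)f(S_t,A_t)].
\]
\end{lemma}

The variation depends linearly on the drift of the weights, but only quadratically on their fluctuations.

\begin{lemma}\label{lem:lazy}
Under any probability law on paths, every weight sequence satisfies
\[
R\le3\sum_{t<T}\E\big\|\E[w_{t+1}-w_t\mid\cH_t]\big\|_1+9\sum_{t<T}\E\big\|\sqrt{w_{t+1}}-\sqrt{w_t}\big\|_2^2 .
\]
\end{lemma}

Finally, define the \emph{loss} of a weight sequence on the models as $\cL=T\sum_m\langle D_m\rangle_m$.

\begin{lemma}\label{lem:posterior}
The weights $w_t(m)\propto\prod_{j<t}\sqrt{P_m(S_j,A_j,S_{j+1})}$ satisfy $\cL\le2d$ and $R\le90d$.
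\end{lemma}

The theorem follows by applying Lemma \ref{lem:sim} to each $g_m$ and summing over $m$. The loss produces the first term of $\Delta$, and the variation produces the second.

\paragraph{Off-policy optimization}
Let $\pi_m$ be optimal in model $m$ and let $\pi^*$ be optimal in the true model. Then
\[
V^*-V^{\pi_m}\le(V^{\pi^*}-V^{\pi^*}_m)+(V^{\pi_m}_m-V^{\pi_m}).
\]
If all these policies have concentrability at most $C$, Theorem \ref{thm:eval} shows that planning in the model $\hat m$ has error $\lesssim\Delta$. Coverage of one policy is in fact enough.

\begin{theorem}\label{thm:opt}
There is a learner, depending only on the model class, $r$, $\gamma$, $T$, and $C$, with the following property. For every true model in the class, every $\pi^b$ and $\mu$, and every policy $\pi$ with $C(\pi)\le C$,
\[
\E\left[V^\pi(S_T)-V^{\hat\pi}(S_T)\right]\lesssim\Delta .
\]
\end{theorem}

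The proof is in Appendix \ref{app:upper}. The usual argument for pessimism is unavailable, since Section \ref{sec:failure} shows that the smallest value over the models of high likelihood can be far from the truth. We instead analyze posterior sampling for an arbitrary prior on models, behavior policies, and comparators, and then apply the minimax theorem. The resulting learner is the solution of a zero-sum game and is not given in closed form.

\paragraph{Lower bound}
Both terms of $\Delta$ are necessary.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0$ such that the following holds whenever $M\ge4$, $C\ge640$, and $H\ge c_0\log^2(dH)$. For every $T\ge2$ there are a class of at most $M$ models, a behavior policy, and a target policy with these properties.
\begin{enumerate}
\item In every model the behavior chain is irreducible, and both the target policy and an optimal policy have concentrability at most $C$.
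\item Every learner, even one that knows $\pi^b$ and $\mu$, has in some model an evaluation error
\[
\gtrsim\ \min\left\{H,\ \sqrt{\frac{CH^3d}{T}}+\frac{CH^3d^2}{T\log^2(dH)}\right\}.
\]
The same holds for the optimization error relative to the optimal policy.
\end{enumerate}
\end{theorem}

Appendix \ref{app:lower} contains the proof. The factor $d^2$ may be surprising, since there are only about $d$ bits to learn. In the construction, a model is a binary vector, and the data reveal some of its parities. The set of parities known to the learner is a subspace, and it takes about $d^2$ bits to describe a subspace. The environment uses this room to offer about $d^2$ successive pairs of tests. The two tests in a pair have the same stationary probability. However, the behavior policy takes a test whose answer is usually known already, and the target policy takes one whose answer is unknown half of the time.

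In the range of Theorem \ref{thm:lower}, and for $\eps$ below a small constant times $H$, the three theorems give the sample complexity stated in the abstract.

\paragraph{Comparison with independent samples}
With $T$ independent transitions from $\mu$, the standard analysis of maximum likelihood gives $\E\mu(D_{\hat m})\lesssim d/T$. Lemma \ref{lem:sim} with $g=1$ then gives the first term of $\Delta$ alone. Dependence therefore costs only a constant factor in this rate when $\eps\le1/\log(MT)$, however slowly the chain mixes. At the other end, when $\eps$ is a small constant times $H$, the requirement rises from $O(CHd)$ to $\tilde\Theta(CH^2d^2)$.

\paragraph{Paths that are not stationary}
Stationarity can also be dropped. Let $S_0$ have any distribution, stop the path at a time drawn uniformly from $\{0,\dots,T-1\}$, and let $\mu$ be the law of the last state. Then Theorems \ref{thm:eval} and \ref{thm:opt} hold at the last state, with the whole observed path serving as the window. Indeed, apart from shifting the window, the proofs use only that $\mu$ is the average law of $S_0,\dots,S_{T-1}$.

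\section{Vanilla Model-Based Learning at a Fixed Initial State}\label{sec:fixed}

We now take the objective of \citet{karabag2023}, namely the value at a fixed state $s_0$, but keep a single path without resets. Let $S_0=s_0$, suppose that $s_0$ is recurrent for the behavior chain, and let $\mu$ be the invariant distribution of its class. Recurrence is no extra restriction, since finite concentrability from $s_0$ forces $\mu(s_0)>0$. Let $N$ be the number of returns to $s_0$ up to time $T$, and define
\[
\Teff=\frac{N}{\mu(s_0)},\qquad C_\pi=C(\pi,\delta_{s_0}),\qquad
\Delta_\kappa(\pi)=\sqrt{\frac{C_\pi H^3\kappa}{\Teff}}+\frac{C_\pi H^3\kappa}{\Teff}.
\]

\begin{theorem}\label{thm:fixed}
For $\delta\in(0,1)$, each of the following statements holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Let $\kappa=\log(3M/\delta)$ and let $\hat V^\pi$ be the value in a model of maximum likelihood. For all policies $\pi$,
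\[
|\hat V^\pi(s_0)-V^\pi(s_0)|\lesssim\Delta_\kappa(\pi)\qquad\text{and}\qquad V^\pi(s_0)-V^{\hat\pi}(s_0)\lesssim\Delta_\kappa(\pi),
\]
where $\hat\pi$ is a pessimistic policy computed from the data and $\delta$.
\item[(b)] Suppose that no model class is given, and let $\hat V^\pi$ be the value in the model of empirical transition frequencies, with a self-loop at each unvisited pair. Then the same two bounds hold for all deterministic $\pi$, with $\kappa=|\cS|\log(3|\cA|T/\delta)$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:fixed} defines the pessimistic policies and gives the proof.

The effective sample size $\Teff$ is comparable to $T$ regardless of mixing. The mean return time to $s_0$ is $1/\mu(s_0)$, which is at most $C_\pi H$. By Markov's inequality, $\Pr(N<k)\le k/(T\mu(s_0))$. Taking $k=\lfloor\eta T\mu(s_0)\rfloor$ shows that $\Teff\ge\eta T/2$ with probability at least $1-\eta$, provided $T\ge C_\pi H/\eta$. For $\eps\le1$ and a constant confidence level, a single path of length
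\[
\tilde O\left(|\cS|\,C_\pi H^3/\eps^2\right)
\]
therefore suffices in the tabular case. This is the optimal rate for policy optimization from independent transitions \citep{li2022}. Note that the length needed for confidence $1-\eta$ grows as $1/\eta$ in this bound.

\section{Beyond Model Classes}\label{sec:value}

Lemmas \ref{lem:energy} and \ref{lem:lazy} make no reference to likelihoods, so they also apply to value-based learning. Let $\cT f=r+\gamma P(\max_af(\cdot,a))$ be the Bellman optimality operator, and let $\pi_f$ be a greedy policy of $f$. We return to the data and the objective of Section \ref{sec:problem}.

\begin{theorem}\label{thm:value}
Let $\cF$ and $\cG$ be sets of at most $M$ functions from $\cS\times\cA$ to $[0,H]$. Suppose that $Q^*\in\cF$, and that $\cT f\in\cG$ and $C(\pi_f)\le C$ for all $f\in\cF$. There is a learner that uses $\cF$ and $\cG$ in place of a model class and satisfies
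\[
\E\left[V^*(S_T)-V^{\hat\pi}(S_T)\right]\lesssim\sqrt{\frac{CH^4d\log(MT)}{T}}.
\]
\end{theorem}

Appendix \ref{app:value} describes the learner and gives the proof. These are the classical assumptions of \citet{chen2019}. The resulting sample complexity is within a factor $\log(MT)$ of the bound of \citet{xie2020} for independent transitions. We do not claim that this factor is necessary.

\section{Related Work}\label{sec:related}

\citet{karabag2023} analyze the vanilla tabular method on independent, geometrically terminated paths. In terms of the ratio $C$ of occupancy measures, the leading term of their evaluation bound is $\tilde O(|\cS|^2|\cA|CH^3/\eps^2)$ paths. \citet{li2022} determine the tabular minimax rate for independent transitions. For general model classes, \citet{uehara2022} analyze pessimism under partial coverage, and \citet{wang2024} obtain sharp horizon dependence. The latter work allows adaptively collected data, but it measures coverage on the realized dataset. The step from coverage by a distribution to a guarantee for one path is the subject of our paper.

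Work on a single path has taken this step through mixing. \citet{antos2008} assume a stationary, exponentially $\beta$-mixing path. \citet{yan2022} assume uniform ergodicity, and their Theorem 1 has a burn-in of order $(|\cS|+H)CH^2t_{\mathrm{mix}}/\eps$. Mixing conditions also appear in \citet{banerjee2022} and in recent work with function approximation \citep{halgryn2026,zhao2026}. To our knowledge, Theorems \ref{thm:eval}, \ref{thm:opt}, and \ref{thm:value} are the first polynomial guarantees for off-policy learning with general classes from one path under concentrability without such a condition.

Learning without mixing is known for linear systems \citep{simchowitz2018} and for on-policy evaluation at the visited states \citep{lazaric2012}. The closest work in spirit is that of \citet{han2021} on predicting the next state of a stationary chain. From it we take the objective at the last state, the averaging over windows, and the use of a long waiting state in lower bounds.

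Several other ingredients are borrowed. Tempered posteriors with Hellinger guarantees are studied by \citet{zhang2006}, and lazy updates are a standard device in online learning \citep{kalai2005}. The variance calculation in Lemma \ref{lem:sim} follows \citet{azar2013} and \citet{wang2024}. Lemma \ref{lem:energy} rests on the classical comparison between entropy production and the Dirichlet form, and \citet{benjamini2015} use entropy in a related way to control harmonic functions. Theorem \ref{thm:opt} uses the symmetry of posterior sampling \citep{russo2014}, which \citet{uehara2022} applied to offline RL, and minimax duality as in \citet{lattimore2019}. The energy bound in Theorem \ref{thm:fixed}(b) uses the martingale of \citet{donsker1975}. The two levels of exponential weights in Theorem \ref{thm:value} are modeled on \citet{agarwal2022}.

\section{Conclusion}

When the behavior policy is Markov, concentrability alone lets a learner evaluate and optimize policies from a single path. The leading term of the sample complexity is the same as for independent samples. The worst-case cost of dependence is an additive $\tilde\Theta(CH^3d^2/\eps)$, regardless of the mixing time. It remains open to find a simple explicit learner that attains Theorem \ref{thm:opt}, and to treat misspecified model classes.

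\appendix

\section{Proof of Theorems \ref{thm:eval} and \ref{thm:opt}}\label{app:upper}

We prove the four lemmas first.

\begin{proof}[Proof of Lemma \ref{lem:sim}]
Run $\pi$ in the true model from $s_0=s$. Let $\tau\in\{1,2,\dots,\infty\}$ be the first $h$ with $g(s_h)<g(s)/4$, and put
\[
\lambda(s)=\E\sum_{h<\tau}\gamma^h\ell(s_h,a_h),\qquad p(s)=\E\gamma^\tau .
\]

\emph{Step 1: averaging over the initial state.} We claim that, for any $\ell\ge0$,
\begin{equation}\label{eq:local}
\rho(g\lambda)\le4CH\mu(g\ell),\qquad\rho(gp)\le4CH^2\cE(g).
\end{equation}
The first bound holds because $g(s)\le4g(s_h)$ for $h<\tau$ and $x^\pi_\rho\le CH\mu$. For the second, let $\nabla_h=\sqrt{g(s_{h+1})}-\sqrt{g(s_h)}$. If $\tau<\infty$, then $\sqrt{g(s)}\le2\sum_{h<\tau}|\nabla_h|$. By the Cauchy--Schwarz inequality,
\[
g(s)\gamma^\tau\le4\Big(\sum_{h<\tau}\gamma^{\tau-h}\Big)\Big(\sum_{h<\tau}\gamma^h\nabla_h^2\Big)\le4H\sum_{h\ge0}\gamma^h\nabla_h^2 .
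\]
For $s\sim\rho$, the last sum has mean at most $CH\cE(g)$. This proves \eqref{eq:local}.

\emph{Step 2: the error at one state.} We have $(V^\pi-U)(s)=\sum_a\pi(s,a)[e+\gamma P(V^\pi-U)](s,a)$. Iterating this identity until time $\tau$ gives
\begin{equation}\label{eq:stopped}
|V^\pi(s)-U(s)|\le\xi+Hp(s),\qquad\text{where }\ \xi=\E\sum_{h<\tau}\gamma^h|e(s_h,a_h)|.
\end{equation}
Let $v=\E\sum_{h<\tau}\gamma^h\sigma^2(s_h,a_h)$. Since $Q^2-(\gamma PU)^2=(r-e)(Q+\gamma PU)\le2H(1+|e|)$,
\[
\gamma\sigma^2\le\gamma P(U^2)-(\gamma PU)^2\le\gamma P(U^2)-Q^2+2H(1+|e|).
\]
Also $\sum_a\pi(s,a)Q(s,a)^2\ge U(s)^2$. Hence the terms $\gamma P(U^2)-Q^2$ contribute at most the telescoping sum $\E\sum_{h<\tau}(\gamma^{h+1}U(s_{h+1})^2-\gamma^hU(s_h)^2)\le H^2$. We obtain $\gamma v\le3H^2+2H\xi$, so $v\le6H^2+4H\xi$. Writing $\lambda=\lambda(s)$, the assumption on $e$ gives
\[
\xi\le\sqrt{v\lambda}+H\lambda\le H\sqrt{6\lambda}+\xi/2+3H\lambda .
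\]
Thus $\xi\le5H\sqrt\lambda+6H\lambda$. It follows that $|V^\pi(s)-U(s)|\le11H\sqrt{\lambda(s)}+Hp(s)$, the case $\lambda>1$ being trivial. Multiply by $\rho(s)g(s)$, sum over $s$, and apply Cauchy--Schwarz and \eqref{eq:local}. This proves the inequality of the lemma.

\emph{Step 3: models.} Take $Q=r+\gamma P_mV^\pi_m$, so that $U=V_m^\pi$ and $e=\gamma(P-P_m)U$. Write
\[
P-P_m=2\sqrt P\,(\sqrt P-\sqrt{P_m})-(\sqrt P-\sqrt{P_m})^2 .
\]
Summing against $U(q)-PU(s,a)$ gives $|e|\le2\sigma\sqrt{D_m}+HD_m$. So $\ell=4D_m$ is admissible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
We use only that $\mu$ is the average law of $S_0,\dots,S_{T-1}$. Let $u_t(m)=y_t(m)+1/(MT)$, so that $\|u_t\|_1\le3$. Define
\[
g_m(s)=\frac1{T\mu(s)}\sum_{t<T}\E\big[u_t(m)\one\{S_t=s\}\big],
\]
with $g_m(s)=1/(MT)$ if $\mu(s)=0$. Then $g_m\ge1/(MT)$ and $G:=\sum_mg_m\le3$, so $|\log g_m|\le\log(MT)$. Since $A_t$ is drawn from $\pi^b(S_t,\cdot)$ given $\cH_t$, every function $f$ satisfies
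\begin{equation}\label{eq:swap}
\mu(g_mf)=\frac1T\sum_{t<T}\E[g_m(S_t)f(S_t,A_t)]=\frac1T\sum_{t<T}\E[u_t(m)f(S_t,A_t)].
\end{equation}
Together with $w_t/2\le y_t\le2w_t$, this gives the two bounds on $\mu(g_mf)$.

Let $\phi_t(m)=\log g_m(S_t)$. For $a,b>0$ we have $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$, because $\log(b/a)\le2(\sqrt{b/a}-1)$. Therefore
\[
T\sum_m\cE(g_m)\le\sum_{t<T}\sum_m\E\big[g_m(S_t)(\phi_t(m)-\phi_{t+1}(m))\big]+\E[G(S_T)-G(S_0)].
\]
The last term is at most $3$. By the Markov property, $\E[\phi_t(m)-\phi_{t+1}(m)\mid\cH_t]$ is a function of $S_t$, and this function is the same for all $t$. By \eqref{eq:swap} we may therefore replace $g_m(S_t)$ with $u_t(m)$ in the double sum. Summation by parts gives
\[
\sum_{t<T}\langle u_t,\phi_t-\phi_{t+1}\rangle=\langle u_0,\phi_0\rangle-\langle u_T,\phi_T\rangle+\sum_{t<T}\langle y_{t+1}-y_t,\phi_{t+1}\rangle .
\]
The mean of the right side is at most $(6+R)\log(MT)$, and $\log(MT)\ge1$.
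\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lazy}]
Fix an index $m$ and omit it from the notation. Let $\psi_t=(\sqrt{w_t}-\sqrt{y_t})^2$ and $\psi_t'=(\sqrt{w_{t+1}}-\sqrt{y_t})^2$. If the lazy copy does not move at step $t$, then $\psi_{t+1}=\psi_t'$. If it moves, then $\psi_{t+1}=0$, and $w_{t+1}$ and $y_t$ differ by a factor greater than $2$, so
\[
|y_{t+1}-y_t|=\psi'_t\,\frac{\sqrt{w_{t+1}}+\sqrt{y_t}}{|\sqrt{w_{t+1}}-\sqrt{y_t}|}\le\frac{\sqrt2+1}{\sqrt2-1}\,\psi_t'\le6\psi_t'.
\]
In both cases $|y_{t+1}-y_t|\le6(\psi'_t-\psi_{t+1})$. Since $\psi_0=0\le\psi_T$,
\[
\sum_{t<T}|y_{t+1}-y_t|\le6\sum_{t<T}(\psi'_t-\psi_t).
\]
Let $k_t=\sqrt{y_t/w_t}\in[1/\sqrt2,\sqrt2]$, with $k_t=1$ when $w_t=y_t=0$. Expanding the squares shows that
\[
\psi'_t-\psi_t=(1-k_t)(w_{t+1}-w_t)+k_t(\sqrt{w_{t+1}}-\sqrt{w_t})^2 .
\]
Here $k_t$ is a function of $\cH_t$, $|1-k_t|\le1/2$, and $k_t\le3/2$. Take expectations and sum over $m$.
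\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:posterior}]
Fix $t$. Write $w=w_t$ and $w'=w_{t+1}$, and let $\E_t$ denote expectation given $\cH_t$ and $A_t$. Define
\[
X_m=\sqrt{\frac{P_m(S_t,A_t,S_{t+1})}{P(S_t,A_t,S_{t+1})}},\qquad\bar X_t=\sum_mw(m)X_m,\qquad\bar D_t=\sum_mw(m)D_m(S_t,A_t).
\]
Then $w'=wX/\bar X_t$, $\E_tX_m=1-D_m(S_t,A_t)/2$, and $\E_t(X_m-1)^2\le D_m(S_t,A_t)$.

The product $\prod_{t<T}\bar X_t$ is the average over $m$ of the square root of the likelihood ratio of model $m$. It is at least $1/M$, because the true model is in the class. Hence
\[
-d\le\E\sum_{t<T}\log\bar X_t\le\E\sum_{t<T}(\bar X_t-1)=-\cL/2 .
\]

To bound the variation, let $\zeta=\sum_mw(m)|X_m-1|$. Then $|1-\bar X_t|\le\zeta$ and $\E_t\zeta^2\le\bar D_t$. We have
\[
w'-w=w(X-1)+w'(1-\bar X_t)=w(X-1)+w(1-\bar X_t)+(w'-w)(1-\bar X_t).
\]
The first expression gives $\|w'-w\|_1\le2\zeta$. The second then gives
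\[
\|\E_t[w'-w]\|_1\le\bar D_t/2+\bar D_t/2+2\bar D_t=3\bar D_t .
\]
The vector $\sqrt{w'}$ is the unit vector nearest to $\sqrt{wX}$, and $\sqrt w$ is a unit vector. So $\|\sqrt{w'}-\sqrt w\|_2\le2\|\sqrt{wX}-\sqrt w\|_2$. Since $|\sqrt{X_m}-1|\le|X_m-1|$, we get $\E_t\|\sqrt{w'}-\sqrt w\|_2^2\le4\bar D_t$. Lemma \ref{lem:lazy} and Jensen's inequality now give $R\le45\cL\le90d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eval}]
Consider any weight sequence on the models, and let $f_m=|V^{\pi_m}-V^{\pi_m}_m|$. By Lemma \ref{lem:energy}, Lemma \ref{lem:sim} with $\rho=\mu$, and Cauchy--Schwarz,
\[
\sum_m\langle f_m\rangle_m\le2\sum_m\mu(g_mf_m)\lesssim\sqrt{CH^3\sum_m\mu(g_m)\sum_m\mu(g_mD_m)}+CH^3\sum_m\cE(g_m).
\]
Here $\sum_m\mu(g_m)\le3$ and $\sum_m\mu(g_mD_m)\le2(\cL+1)/T$. Hence
\begin{equation}\label{eq:transfer}
\frac1T\sum_{t<T}\E\sum_mw_t(m)f_m(S_t)\lesssim\sqrt{\frac{CH^3(\cL+1)}T}+\frac{CH^3(R+1)\log(MT)}T .
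\end{equation}
For the weights of Lemma \ref{lem:posterior}, the right side is $\lesssim\Delta$. By stationarity, the last $t$ transitions of the path have the same law as the first $t$. So the left side is exactly the error of the estimator \eqref{eq:estimator}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
An \emph{instance} $\theta$ consists of a true model $m_\theta$, a behavior policy, an invariant distribution, and a policy $\pi_\theta$ with concentrability at most $C$.

\emph{Step 1: posterior sampling.} Fix a prior with finite support on the instances, and draw $\theta$ from it. Consider the learner that draws $t$ uniformly from $\{0,\dots,T-1\}$, draws $\theta'$ from the posterior given the segment of the path from $S_{T-t}$ to $S_T$, and outputs $\pi_{\theta'}$. By stationarity we may replace this segment with $\cH_t$, and $S_T$ with $S_t$. Given $t$ and $\cH_t$, the instances $\theta$ and $\theta'$ are exchangeable. So the Bayes error is
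\[
\E\big[V^{\pi_\theta}_{m_\theta}(S_t)-V^{\pi_{\theta'}}_{m_\theta}(S_t)\big]=\E\big[V^{\pi_\theta}_{m_\theta}(S_t)-V^{\pi_\theta}_{m_{\theta'}}(S_t)\big].
\]
Let $w_t$ be the posterior law of $m_\theta$ given $\cH_t$. This is a weight sequence, and $m_{\theta'}$ is drawn from $w_t$. Condition on $\theta$ and apply \eqref{eq:transfer} with $\pi_m=\pi_\theta$ for all $m$. By concavity, the Bayes error is $\lesssim\Delta$ provided that the prior averages of $\cL$ and $R$ are $\lesssim d$.

\emph{Step 2: loss and variation of the posterior.} In this step, expectations include the draw of $\theta$. Let $w^+_t$ be the posterior law of $m_\theta$ given $\cH_t$ and $A_t$. Define the conditional mutual informations
\[
I_t=I(m_\theta;A_t\mid\cH_t),\qquad J_t=I(m_\theta;S_{t+1}\mid\cH_t,A_t).
\]
The chain rule gives $\sum_{t<T}(I_t+J_t)\le d$. We use the inequality $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$ three times.

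First, $w_t$ is a martingale and $\E\,\mathrm{KL}(w_{t+1}\|w_t)=I_t+J_t$. By Lemma \ref{lem:lazy}, the prior average of $R$ is at most $9d$.

Second, let $p_m=P_m(S_t,A_t,\cdot)$ and $\bar p=\sum_mw^+_t(m)p_m$. Then $J_t=\E\sum_mw^+_t(m)\mathrm{KL}(p_m\|\bar p)$. The triangle inequality through $\sqrt{\bar p}$ gives
\[
\E\sum_mw_t^+(m)D_m(S_t,A_t)=\E\sum_{m,m'}w^+_t(m)w^+_t(m')\|\sqrt{p_m}-\sqrt{p_{m'}}\|_2^2\le4J_t .
\]

Third, $w_t\le2w^+_t+2(\sqrt{w_t}-\sqrt{w_t^+})^2$, $D_m\le2$, and $\E\,\mathrm{KL}(w_t^+\|w_t)=I_t$. So
\[
\E\sum_mw_t(m)D_m(S_t,A_t)\le8J_t+4I_t,
\]
and the prior average of $\cL$ is at most $8d$. Thus every finitely supported prior admits a learner with Bayes error at most $c\Delta$, for a universal constant $c$.

\emph{Step 3: minimax.} Let $\mathcal V$ be the convex hull of the arrays $(V^\pi_m(s))_{m,s}$ as $\pi$ ranges over all policies. It is compact, and each of its points is the mean array of a random policy. We identify a learner with a map from the finite set of paths to $\mathcal V$. These maps form a compact convex subset of a Euclidean space, and the error on each instance is an affine function of the map.

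By Steps 1 and 2 and the minimax theorem, for every finite set of instances some learner has error at most $c\Delta$ on all of them. The learners with error at most $c\Delta$ on a given instance form a closed set, and these sets have the finite intersection property. By compactness, one learner belongs to all of them.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $n=\lfloor\log_2M\rfloor\ge2$ and $\beta=64/(CH)$, so that $\beta H\le1/10$. By the choice of $c_0$, we may assume that $H$ exceeds any fixed constant. Call a state \emph{slow} if it has one action, has reward $0$, and is left with probability $\beta$ at each step. Under every policy, a slow state has value at most $\beta H\cdot H\le H/10$.

We give one construction for each term. The theorem follows by choosing the construction with the larger bound. In both, the model is indexed by a vector $\theta$, which we draw uniformly, and $\mu$ does not depend on $\theta$.

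\subsection{The first term}

Let $\theta\in\{\pm1\}^n$ and $\alpha=\min\{1/2,\sqrt{n/(12\beta T)}\}$. There are a slow state $o$, $n$ lobbies, and $n$ rooms. On leaving $o$, the process moves to a uniformly random lobby. Lobby $i$ has reward $0$ and two actions, to stay or to enter room $i$. The behavior policy enters with probability $\beta$. Room $i$ has reward $1$ and actions $a=\pm1$, which the behavior policy takes with equal probability. Action $a$ leads to $o$ with probability $(1+\alpha a\theta_i)/H$, and otherwise stays in the room. The target policy always enters and takes $a=1$.

\emph{Coverage.} The law of the sequence of states under $\pi^b$ does not depend on $\theta$. The lobbies have total mass $\mu(o)=1/(2+\beta H)\in[1/3,1/2]$, and the rooms have total mass $\beta H\mu(o)$. A policy that always enters has occupancy at most $(1/2+\beta H)/n\le1/n$ at each lobby and at most $2H/n$ at each room. The pairs it uses there have $\mu$-mass at least $\beta/(3n)$ and $\beta H/(6n)$, respectively. Its concentrability is thus at most $12/(\beta H)\le C$. This covers the target policy and the optimal policy.

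\emph{Values.} Under any policy, the discounted time spent in room $i$, starting there, is at least $0.4H$. So the value of the room exceeds that of $o$ by at least $0.3H$. Raising the exit probability of room $i$ by $2\alpha y/H$, with $y\in[0,1]$, therefore lowers its value by at least $0.4H\cdot\gamma(2\alpha y/H)\cdot0.3H$.

Let $\theta^i$ be $\theta$ with the sign $i$ flipped. It follows that the target values of lobby $i$ under $\theta$ and $\theta^i$ differ by at least $\alpha H/20$. It also follows that a policy taking the action $\theta_i$ in room $i$ with probability $y$ is suboptimal at lobby $i$ by at least $y\alpha H/20$. In both problems, the errors of any output at lobby $i$ under $\theta$ and $\theta^i$ sum to at least $\alpha H/20$.

\emph{Information.} Condition on $S_T$ being lobby $i$. Given the sequence of states, the actions in room $i$ are independent signs. They have mean $\alpha\theta_i$ at exits and $-\alpha\theta_i/(H-1)$ at other steps. The KL divergence between signs with means $x$ and $-x$ is at most $3x^2$ for $|x|\le1/2$.

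Unconditionally, the expected number of exits from rooms is $T\beta\mu(o)$. Given that $S_T$ is a lobby, it is at most $T\beta$. The labels of the rooms visited earlier are uniform and independent of the label of the final lobby. So room $i$ has at most $T\beta/n$ exits in expectation, and likewise at most $HT\beta/n$ other steps. The KL divergence between the conditional laws under $\theta$ and $\theta^i$ is thus at most $6\alpha^2T\beta/n\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two conditional expected errors therefore sum to at least $\alpha H/40$. Averaging over $\theta$ and $i$ gives an error of at least $\alpha H/240\gtrsim\min\{H,\sqrt{CH^3d/T}\}$.

\subsection{The second term}

Let $\theta\in\mathbb F_2^n$ and $K=n(n-1)/2$. Choose an even integer $L\in[H/8,H/4]$, and put
\[
z=\frac2L\log(32KL),\qquad\lambda=1-\frac1{\cosh z}\le\frac{z^2}2 .
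\]
For $c_0$ large enough, $\lambda L\le2\log^2(32KL)/L\le1$. In particular $\lambda\le1/2$.

\emph{Random words.} We generate a word $v_1\cdots v_K$ of vectors in blocks of sizes $n-1,n-2,\dots,1$. Let $B_n=\mathbb F_2^n$. Each vector in the block of size $i$ is drawn uniformly from the vectors of $B_{i+1}$ outside the span of the earlier vectors in that block. The span of the completed block is $B_i$, which has dimension $i$. A \emph{node} is a prefix $c$ of a possible word, and $X(c)$ is the set of vectors that may follow $c$.

If $v_k$ is in the block of size $i$, then $v_k,\dots,v_K\in B_i$, while $B_{i+1}\setminus B_i\subseteq X(v_1\cdots v_{k-1})\subseteq B_{i+1}$. Hence, for every word and for $v'$ uniform on $X(v_1\cdots v_{k-1})$,
\begin{equation}\label{eq:span}
\Pr\big(v'\notin\mathrm{span}(v_k,\dots,v_K)\big)\ge1/2 .
\end{equation}

\emph{The MDP.} Each node $c$ has a \emph{waiting state} $[c]$. Each nonempty node $cv$ also has a \emph{corridor}, which consists of cells $1,\dots,L$, a lobby, a winning state, and a losing state. Winning states have reward $1$, and all other states have reward $0$. The transitions and the behavior policy are as follows.
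\begin{itemize}
\item The root $[\emptyset]$ has one action and is left with probability $1/(2T)$ at each step. It leads to $[v_1\cdots v_K]$ for a new random word.
\item Every other waiting state $[cv]$ is slow. On leaving it, a cell $j$ is drawn uniformly. If $j>L/2$, the process enters corridor $cv$ at cell $j$. If $j\le L/2$, it enters corridor $cv'$ at cell $j$, where $v'$ is uniform on $X(c)$.
\item A cell of corridor $cv$ has the actions \textsf{quit}, \textsf{left}, $\mathsf{right}_0$, and $\mathsf{right}_1$. The behavior policy takes them with probabilities $\lambda$, $(1-\lambda)/2$, $(1-\lambda)/4$, and $(1-\lambda)/4$. The action \textsf{quit} leads to $[c]$, and the others move by one cell. At cell $1$, \textsf{left} leads to the lobby. At cell $L$, $\mathsf{right}_a$ is a \emph{guess}: it leads to the winning state if $a=\langle\theta,v\rangle$, and to the losing state otherwise.
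\item The winning and losing states have one action. At each step they return to cell $L$ with probability $\beta$, and otherwise stay.
\item The lobby has two actions, to stay or to move to cell $1$. The behavior policy moves with probability $\beta$.
\end{itemize}
Only the outcomes of guesses depend on $\theta$. A \emph{forward} policy is a deterministic policy that leaves every lobby and moves right at every cell. The target policy is the forward policy that always takes $\mathsf{right}_0$.

The behavior chain is irreducible. Its path splits into cycles, each beginning with an arrival at the root. After leaving the root, a cycle goes through stages $k=K,\dots,1$. Stage $k$ consists of a wait at $[v_1\cdots v_k]$ followed by one visit to a corridor.

\emph{The invariant distribution.} The states $[cv]$ with $v\in X(c)$ have equal mass, so the flow into each corridor is uniform over its cells. During a visit, the successive cells form a symmetric random walk that holds at the two ends and is killed with probability $\lambda$ per step. Each cell is therefore visited $1/(\lambda L)$ times on average. Within a corridor, $\mu$ is proportional to
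\[
1\ \text{ at each cell},\qquad\frac{1-\lambda}{2\beta}\ \text{ at the lobby},\qquad\frac{1-\lambda}{4\beta}\ \text{ at each of the other two states}.
\]
These weights sum to $Z=L+(1-\lambda)/\beta\in[1/(2\beta),2/\beta]$. The mean length of a visit is $\bar\tau=Z/(\lambda L)\ge1/(2\beta)$.

\emph{Coverage.} Start a forward policy from $\mu$. It never leaves a corridor. By induction on time, the probability of each waiting state is at most its $\mu$-mass. So a corridor $\Gamma$ is entered at any given step with probability at most its stationary inflow, which is $\mu(\Gamma)/\bar\tau\le2\beta\mu(\Gamma)$. Counting a start in $\Gamma$ as an entry at time $0$, the discounted probability of entering $\Gamma$ is at most $(1+2\beta H)\mu(\Gamma)\le2\mu(\Gamma)$.

After entry, the lobby and each cell have at most $1+\beta H\le2$ discounted visits. The pairs used there have $\mu$-mass at least $\beta\mu(\Gamma)/16$. The winning and losing states have at most $H$ discounted visits and $\mu$-mass at least $\mu(\Gamma)/16$. The concentrability is thus at most $\max\{64/(\beta H),32\}=C$.

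\emph{Values.} Under every policy, waiting states and losing states have value at most $H/10$. For the root, this holds because it leads only to slow states. Winning states have value at least $1/(1/H+\beta)\ge0.9H$. Also $\gamma^{L+1}\ge1/2$. It is therefore optimal to reach the winning state as quickly as possible, so the forward policy with correct guesses is optimal. Its value $W$ at a winning state is the same for all corridors and all $\theta$, and its value at a lobby is $\gamma^{L+1}W$.

Suppose that the current state is the lobby of corridor $cv'$ and that $\langle\theta,v'\rangle$ is a fair bit given the data. The target value is at least $0.9\gamma^{L+1}H$ for one value of this bit and at most $0.1\gamma^{L+1}H$ for the other. So the expected evaluation error is at least $H/5$. Moreover, the first guess of any policy in this corridor is wrong with probability $1/2$. Its expected value is thus at most $\max\{H/10,\ \gamma^{L+1}(W+H/10)/2\}$, and its expected optimization error is also at least $H/5$.

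\emph{Crossings.} A visit \emph{crosses} when it reaches cell $L$ having started in the left half, or reaches cell $1$ having started in the right half. The function $f(j)=\cosh(z(j-1/2))$ satisfies $f(0)=f(1)$ and $f(j)=(1-\lambda)(f(j-1)+f(j+1))/2$. So the walk reaches $L$ from $j\le L/2$ with probability
\[
f(j)/f(L)\le2e^{-zL/2}=\frac1{16KL}.
\]
By symmetry, a visit crosses with probability at most $1/(16KL)$.

The expected time in the lobby during a visit is $\tau_0=(1-\lambda)/(2\beta\lambda L)$. From any cell, the expected remaining time in the lobby is at most $(1-\lambda)/(2\beta\lambda)=L\tau_0$. Hence the expected time in the lobby before any crossing is at least $\tau_0/2\ge\bar\tau/16$. All of this time belongs to visits that start in the left half.

\emph{Times at which the learner must err.} Call a time in stage $k$ of a cycle \emph{blind} if
\begin{enumerate}
\item the cycle spent at least $T$ steps at the root,
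\item no visit of the cycle has crossed so far, and
\item the state is the lobby of a corridor $v_1\cdots v_{k-1}v'$ with $v'\notin\mathrm{span}(v_k,\dots,v_K)$.
\end{enumerate}
Whether a time is blind is determined by the history of the cycle. By the first condition, the last $T$ transitions belong to this history. By the second, every guess so far in the cycle was made during a visit that started in the right half. Such a guess reveals only $\langle\theta,v_{k'}\rangle$ for some $k'>k$. Given the history of the cycle, $\theta$ is therefore uniform on an affine subspace defined by some of these parities. By the third condition, $\langle\theta,v'\rangle$ is a fair bit. The expected error of any learner at a blind time is thus at least $H/5$.

The time at the root, the vectors, and the walks of the $K$ stages are independent. The first condition has probability at least $1/2$. With probability at least $1/2$, no earlier stage crosses. By \eqref{eq:span}, the expected number of blind times in a cycle is at least
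\[
K\cdot\frac12\cdot\frac12\cdot\frac12\cdot\frac{\bar\tau}{16}=\frac{K\bar\tau}{128}.
\]
For every $\theta$, the mean length of a cycle is $2T+K(1/\beta+\bar\tau)\le2T+3K\bar\tau$. The stationary mean of the error equals its expected sum over a cycle divided by the mean length of a cycle. Errors are nonnegative at all times, so the error averaged over $\theta$ is at least
\[
\frac H5\cdot\frac{K\bar\tau/128}{2T+3K\bar\tau}\gtrsim H\min\Big\{1,\frac{K\bar\tau}T\Big\}.
\]
Finally,
\[
K\bar\tau\ge\frac K{2\beta\lambda L}\ge\frac{KL}{4\beta\log^2(32KL)}\gtrsim\frac{CH^2d^2}{\log^2(dH)}.
\]
This proves the second term and completes the proof of Theorem \ref{thm:lower}.\qed

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

We may assume that $N\ge1$ and $C_\pi<\infty$. In each part, for each candidate value function $U$, we find $\ell$ as in Lemma \ref{lem:sim} and a function $g$ with
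\begin{equation}\label{eq:goal}
g(s_0)=1,\qquad\cE(g)+\mu(g\ell)\lesssim\kappa/\Teff .
\end{equation}
Lemma \ref{lem:sim} with $\rho=\delta_{s_0}$ then gives $|U(s_0)-V^\pi(s_0)|\lesssim\Delta_\kappa(\pi)$. We set $g=0$ outside the recurrent class of $s_0$. We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.

\begin{proof}[Proof of part (a)]
Let $\Lambda_m$ be the likelihood ratio of model $m$ to the true model on the whole path. The excursions from $s_0$ are independent and identically distributed. Let $\Sigma_{m,k}$ be the sum of $D_m(S_t,A_t)$ over the first $k$ excursions, and let $\alpha_m=\E e^{-\Sigma_{m,1}}$. Each of
\[
\Lambda_m,\qquad\sqrt{\Lambda_m}\,\exp\Big(\frac12\sum_{t<T}D_m(S_t,A_t)\Big),\qquad e^{-\Sigma_{m,N}}\alpha_m^{-N}
\]
is a value taken by a nonnegative supermartingale started at $1$. With probability at least $1-\delta$, all $3M$ of these quantities are at most $e^\kappa$. We work on this event.

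Let $\hat{\mathcal M}$ be the set of models whose log-likelihood is within $\kappa$ of the maximum. By the first bound, it contains the true model. Fix $m\in\hat{\mathcal M}$, so that $\Lambda_m\ge e^{-\kappa}$. The second bound gives $\Sigma_{m,N}\le3\kappa$. The third then gives $1-\alpha_m\le\log(1/\alpha_m)\le4\kappa/N$.

Let $T_0=\min\{t\ge0:S_t=s_0\}$ and $\varphi(s)=\E_s\exp(-\sum_{t<T_0}D_m(S_t,A_t))$, so that $\varphi(s_0)=1$. Draw $(s,a)\sim\mu$ and $q\sim P(s,a,\cdot)$, and let $k=e^{-D_m(s,a)}$. Then $\E[k\varphi(q)\mid s]$ equals $\varphi(s)$ for $s\ne s_0$, and equals $\alpha_m$ for $s=s_0$. Since $s$ and $q$ have the same law,
\begin{align*}
\mu(s_0)(1-\alpha_m)&=\E\big[\varphi(s)^2-k\varphi(s)\varphi(q)\big]\\
&=\tfrac12\E\big[k(\varphi(s)-\varphi(q))^2+(1-k)(\varphi(s)^2+\varphi(q)^2)\big].
\end{align*}
Because $D_m\le2$, we have $k\ge e^{-2}$ and $1-k\ge D_m(s,a)/3$. Thus $g=\varphi^2$ satisfies \eqref{eq:goal} with $\ell=4D_m$.

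We conclude that $|V^\pi_m(s_0)-V^\pi(s_0)|\lesssim\Delta_\kappa(\pi)$ for all $m\in\hat{\mathcal M}$ and all $\pi$. This includes every model of maximum likelihood. Let $\hat\pi$ maximize $\min_{m\in\hat{\mathcal M}}V^\pi_m(s_0)$ over $\pi$. Then
\[
V^{\hat\pi}(s_0)\ge\min_{m\in\hat{\mathcal M}}V^{\hat\pi}_m(s_0)\ge\min_{m\in\hat{\mathcal M}}V^\pi_m(s_0),
\]
which gives the second bound.
\end{proof}

\begin{proof}[Proof of part (b)]
\emph{Step 1: energy of the visit counts.} Let $T'\le T$ be the time of the last return to $s_0$, and let $n(s)$ count the times $t<T'$ with $S_t=s$. Then $n(s_0)=N$. For any fixed positive function $u$ on the recurrent class, the products $\prod_{t<k}u(S_{t+1})/P^bu(S_t)$ form a martingale in $k$. Apply Ville's inequality to each of the at most $(T+1)^{|\cS|}$ functions $\sqrt{(n'+1)/\mu}$, where $n'$ has entries in $\{0,\dots,T\}$. Since $S_{T'}=S_0$, with probability at least $1-\delta/3$ the function $u=\sqrt{(n+1)/\mu}$ satisfies
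\[
\sum_sn(s)\log\frac{u(s)}{P^bu(s)}\lesssim\kappa .
\]
Using invariance of $\mu$ and the inequality $1-1/x\le\log x$, we get
\[
\tfrac12\cE(u^2)=\sum_s(n(s)+1)\Big(1-\frac{P^bu(s)}{u(s)}\Big)\le\sum_sn(s)\log\frac{u(s)}{P^bu(s)}+|\cS|\lesssim\kappa .
\]
Put $g=u^2/u(s_0)^2$. Since $u(s_0)^2\ge\Teff$, we have $\cE(g)\lesssim\kappa/\Teff$ and $\mu(s)g(s)\le(n(s)+1)/\Teff$.

\emph{Step 2: a confidence set.} For a deterministic policy $\pi$, a function $U:\cS\to[0,H]$, and a function $z:\cS\to[-\frac1{4H},\frac1{4H}]$, define
\begin{align*}
Y_t&=\one\{A_t=\pi(S_t)\}\,z(S_t)\big(r(S_t,A_t)+\gamma U(S_{t+1})-U(S_t)\big),\\
\Psi(\pi,U)&=\max_z\sum_{t<T}(Y_t-Y_t^2).
\end{align*}
Then $|Y_t|\le1/4$. For $|y|\le1/4$ we have $e^{y-y^2}\le1+y$ and $e^{-y+y^2}\le1-y+3y^2$. Hence the exponentials of the partial sums of
\[
Y_t-Y_t^2\quad(\text{when }U=V^\pi)\qquad\text{and}\qquad\E[Y_t-3Y_t^2\mid\cH_t]-(Y_t-Y_t^2)\quad(\text{for any }U)
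\]
are supermartingales. Take a union bound over $\pi$, over a grid of mesh $1/T$ for $4Hz$, and, for the second family, over such a grid for $U/H$. There are at most $(|\cA|(T+1)(2T+1))^{|\cS|}$ choices, and rounding to the grids changes each sum by $O(1)$. So there is a universal constant $c_1$ such that, with probability at least $1-2\delta/3$, all $\pi$, $U$, and $z$ satisfy
\begin{equation}\label{eq:conf}
\Psi(\pi,V^\pi)\le c_1\kappa,\qquad\sum_{t<T}\E[Y_t-3Y_t^2\mid\cH_t]\le\Psi(\pi,U)+c_1\kappa .
\end{equation}
Let $\mathcal U_\pi=\{U:\Psi(\pi,U)\le c_1\kappa\}$. This set contains $V^\pi$. It also contains $\hat V^\pi$: by the Bellman equation of the empirical model, $U=\hat V^\pi$ gives $\sum_tY_t=0$ for every $z$.

\emph{Step 3: accuracy of the confidence set.} Fix $U\in\mathcal U_\pi$. Define $e$ and $\sigma$ at the pairs $(s,\pi(s))$ as in Lemma \ref{lem:sim}, with $Q(s,a)=U(s)$, and let
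\[
\ell_0(s)=\max_{0\le x\le1/(4H)}\big(x|e|/4-3x^2\sigma^2\big)\in[0,1/16].
\]
Choose $z(s)$ to be the maximizer, multiplied by the sign of $e$. Since $|e|\le H$, on the event $S_t=s$ we have
\[
\E[Y_t-3Y_t^2\mid\cH_t]\ge\pi^b(s,\pi(s))\big(ze-3z^2(e^2+\sigma^2)\big)\ge\pi^b(s,\pi(s))\,\ell_0(s).
\]
By \eqref{eq:conf} and $\ell_0\le1/16$, it follows that $\sum_s(n(s)+1)\pi^b(s,\pi(s))\ell_0(s)\lesssim\kappa$.

The definition of $\ell_0$ gives $|e|\le4\ell_0/x+12x\sigma^2$ for all $0<x\le1/(4H)$. If $\ell_0=0$, then $e=0$. Otherwise, the choice $x=\min\{1/(4H),\sqrt{\ell_0}/\sigma\}$ gives $|e|\le16\sigma\sqrt{\ell_0}+16H\ell_0$. So we may take $\ell(s,a)=256\,\ell_0(s)\one\{a=\pi(s)\}$ in Lemma \ref{lem:sim}. By Step 1, $\mu(g\ell)\lesssim\kappa/\Teff$, and \eqref{eq:goal} holds.

Thus every $U\in\mathcal U_\pi$, including $\hat V^\pi$, satisfies $|U(s_0)-V^\pi(s_0)|\lesssim\Delta_\kappa(\pi)$. Let $\hat\pi$ maximize $\min_{U\in\mathcal U_\pi}U(s_0)$ over deterministic policies. The bound for $\hat\pi$ follows as in part (a).
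\end{proof}

\section{Proof of Theorem \ref{thm:value}}\label{app:value}

\begin{proof}
\emph{The learner.} For each $f\in\cF$, predict $Y^f_t=r(S_t,A_t)+\gamma\max_af(S_{t+1},a)\in[0,H]$ before seeing $S_{t+1}$. Use the exponentially weighted average forecaster for the square loss, with learning rate $1/(2H^2)$ and with the members of $\cG$, evaluated at $(S_t,A_t)$, as experts. On every sequence, its predictions $\hat Y^f_t\in[0,H]$ have total square loss at most $2H^2d$ above that of the best expert \citep[Section 3.3]{cesa2006}. Define
\[
c_t(f)=\frac{(f(S_t,A_t)-\hat Y^f_t)^2}{H^2},\qquad w_t(f)\propto\exp\Big(-\sum_{j<t}c_j(f)\Big).
\]
The learner draws $t$ uniformly from $\{0,\dots,T-1\}$, runs this procedure on the last $t$ transitions, draws $f$ from the final weights, and outputs $\pi_f$. By stationarity, its error is $\sum_f\langle V^*-V^{\pi_f}\rangle_f$.

\emph{The forecasts.} Let $b_t(f)=(\hat Y^f_t-\cT f(S_t,A_t))^2/H^2$ and
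\[
\chi_t=\frac{(\hat Y^f_t-Y^f_t)^2-(\cT f(S_t,A_t)-Y^f_t)^2}{H^2}\in[-1,1].
\]
Since $\cT f\in\cG$, we have $\sum_t\chi_t\le2d$. Also $\E[\chi_t\mid\cH_t,A_t]=b_t(f)$ and $\chi_t^2\le4b_t(f)$. Hence $\E\sum_tb_t(f)\le2d$. Moreover, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that the exponentials of the partial sums of $b_t(f)/16-\chi_t/8$ form a supermartingale. With probability at least $1-1/T$, we thus have $\sum_tb_t(f)\le20\log(MT)$ for all $f$.

\emph{The weights.} Let $X=\sum_{t<T}\langle w_t,c_t\rangle$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\frac1M\exp\Big(-\sum_tc_t(Q^*)\Big)\le\prod_t\langle w_t,e^{-c_t}\rangle\le e^{-X/2}.
\]
Because $c_t(Q^*)=b_t(Q^*)$, this gives $\E X\le6d$. Next, $w_{t+1}\ge w_t(1-c_t)$ implies $\sum_t\|w_{t+1}-w_t\|_1\le2X$. Consequently $\sum_f\max_tw_t(f)\le1+2X$, and Lemma \ref{lem:lazy} gives $R\le24\,\E X\lesssim d$.

Let $\ell_f=(\cT f-f)^2/H^2\le1$. Then $\ell_f(S_t,A_t)\le2c_t(f)+2b_t(f)$, so
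\[
T\sum_f\langle\ell_f\rangle_f\le2\,\E X+40\log(MT)\,\E[1+2X]+1\lesssim d\log(MT).
\]

\emph{The error.} Fix $f$, and let $U=\max_af(\cdot,a)$ and $e=\cT f-f$. Let $g_f$ be given by Lemma \ref{lem:energy}. Inequality \eqref{eq:stopped}, with $g=g_f$, bounds $U-V^{\pi_f}$ by $\xi+Hp$ computed under $\pi_f$. For the optimal policy $\pi^*=\pi_{Q^*}$, we have $U(s)\ge f(s,\pi^*(s))$, and hence
\[
(V^*-U)(s)\le[e+\gamma P(V^*-U)](s,\pi^*(s)).
\]
The same iteration therefore bounds $V^*-U$ by $\xi+Hp$ computed under $\pi^*$. In both cases Cauchy--Schwarz gives $\xi\le H^{3/2}\sqrt\lambda$, where $\lambda$ is defined with $\ell=\ell_f$. By \eqref{eq:local},
\[
\mu\big(g_f\,(V^*-V^{\pi_f})\big)\lesssim\sqrt{CH^4\mu(g_f)\,\mu(g_f\ell_f)}+CH^3\cE(g_f).
\]
Sum over $f$ and apply Lemma \ref{lem:energy} and Cauchy--Schwarz. The error is $\lesssim H(\sqrt y+y)$, where $y=CH^2d\log(MT)/T$. It is also at most $H$, so it is $\lesssim H\sqrt y$.
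\end{proof}

\end{document}
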